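# Finding Connected Components of an Unknown Subgraph: Tight Bounds for Planar Graphs and Nearly Tight Bounds for Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $G$ is known, and a spanning subgraph of it is hidden. A query is a vertex set $S$, and the answer is the set of vertices connected to $S$ in the hidden subgraph. The goal is to find the hidden components with few adaptive queries. This models the diagnosis of short faults in a circuit whose layout is known. For planar graphs with $n$ vertices, we prove that the worst-case number of queries is $\Theta(\log n/\log\log n)$ for deterministic algorithms and $\Theta(\log\log n)$ for randomized algorithms. The randomized algorithm applies to every graph. It uses expected $O(\log h+\log\log n)$ queries, where $h$ is the order of the largest complete minor, and this is optimal for every connected graph of bounded degree. For an arbitrary graph, we determine both complexities up to a factor logarithmic in the complexity itself.

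## 1 Introduction

Let $G=(V,E)$ be a known graph with $n$ vertices and at least one edge, and let $F$ be an unknown spanning subgraph. We call the vertex sets of the components of $F$ the *parts*. A query $S\subseteq V$ returns $Q(S)$, the union of the parts that meet $S$. Let $D(G)$ be the least worst-case number of queries with which a deterministic algorithm can find the parts. Let $R(G)$ be the corresponding expected number for randomized algorithms that are always correct. Only queries are counted. Logarithms have base 2, and inside asymptotic notation they are taken to be at least 1.

In circuit testing, the vertices are nets, a query is a test vector, and $G$ records which nets lie close enough to be shorted. Garey, Johnson and So [7] used this information to detect whether a short exists. Shi and West [14] solved the identification problem for $G=K_n$. With $k$ parts, it takes $\Theta(\min\{k,\log n\})$ deterministic queries and $\Theta(\min\{k,\log k+\log\log n\})$ randomized queries. A circuit with few faults has $k$ close to $n$, and then both bounds are $\Theta(\log n)$. This raises the question of how much the layout can save.

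Shi and West later studied the problem for a general known graph [15], a paper we cite from memory. To our knowledge, tight bounds were available only for special families such as complete graphs, paths and trees. For planar graphs we know of no earlier bound below $O(\log n)$, with or without randomization. We claim no novelty for the deterministic $\Theta(\log\log n)$ worst case of trees. Recent work on graph reconstruction [9] uses a different oracle, which reports the components of an induced subgraph.

Table 1 lists our results, none of which restricts the number of parts. They use three parameters of $G$.

- $h$ is the order of the largest complete minor.
- The *treedepth* $\mathrm{td}$ is the least number of levels of a rooted forest on $V$ in which every edge of $G$ joins an ancestor to a descendant.
- $\rho$ is the least integer $r\ge2$ such that deleting at most $2^r$ vertices leaves treedepth at most $r$. Thus $\rho=O(\log n)$.

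**Table 1.** Number of queries needed when $G$ is known.

| | **Deterministic** | **Randomized** |
|---|---|---|
| Planar graphs, worst case | $\Theta(\log n/\log\log n)$ | $\Theta(\log\log n)$ |
| Every graph, upper bound | $\lceil\log \mathrm{td}\rceil$ | $O(\log h+\log\rho)$ |
| Every graph, lower bound | $\Omega(\log \mathrm{td}/\log\log \mathrm{td})$ | $\Omega(\log h+\log\rho/\log\log\rho)$ |

We also prove that $R(G)=\Theta(\log h+\log\log n)$ for every connected graph of bounded degree. The two general deterministic bounds cannot be improved in terms of treedepth: every forest attains the upper bound, and square grids attain the lower bound. We do not determine $D(G)$ or $R(G)$ within a constant factor for every individual graph.

Several ideas are borrowed. Working on many blocks with one query comes from [14]. The randomized algorithm uses random ranks as in Cohen [5], a layering suggested by Barenboim and Elkin [1], and the shattering method of Beck [3] and Barenboim et al. [2]. The structural theorems we need are stated where they are used.

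## 2 Deterministic Algorithm

A *block* is a set known to be a union of parts. If $W$ is a block, then so is each component of $G[W]$. A *chosen set* of a block is a subset that meets all of its parts.

**Lemma 1.** *Consider any collection of disjoint blocks.*

*(a) Give each block a decision tree of depth $t$ whose tests ask whether a part meets a specified set. Then $t$ queries reveal, for every vertex, the leaf reached by its part.*

*(b) If a known function takes at most $L$ values on each block, then $\lceil\log L\rceil$ queries reveal its minimum (or maximum) on the part of every vertex.*

*(c) If each block has a chosen set of size at most $L$, then $\lceil\log L\rceil$ queries find all parts.*

*Proof.* Intersect each block with its current test set and query the union. The answer splits each block into at most two blocks, according to the outcome of the test. Repeating this proves (a), and binary search gives (b). For (c), number the chosen vertices of each block from 1, give all other vertices the value $L$, and take minima. □

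If $H$ is a minor of $G$, then $D(H)\le D(G)$ and $R(H)\le R(G)$. Indeed, an input for $H$ defines one for $G$ by expanding vertices to their branch sets and leaving unused vertices isolated. A query to $G$ is simulated by querying the vertices whose branch sets it meets.

**Theorem 2.** *Every graph satisfies $D(G)\le\lceil\log \mathrm{td}(G)\rceil$.*

*Proof.* In a forest defining the treedepth, every connected set has a vertex that is an ancestor of all its other vertices. Lemma 1(b) finds the depth of this vertex for each part. Every vertex has only one ancestor at that depth, so the parts are determined. □

For square grids, Theorem 2 gives $O(\log n)$. To improve it, we use the fact that removing a part can cut a slit in a plane graph.

Let $H$ be a connected plane graph with at most $n$ vertices and maximum degree at most 3. A nonempty vertex set $B$ is *linked* if any two of its vertices are joined by a sequence in $B$ whose consecutive terms share a face. A linked set has the following properties.

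- **(L1)** The duals of the edges meeting $B$ form a connected graph.
- **(L2)** Adding a connected set that meets $B$ keeps $B$ linked.
- **(L3)** If a connected subgraph $H'$ meets $B$, then $B\cap V(H')$ is linked in $H'$.

The first two are immediate. For the third, follow a curve that meets $H$ only in $B$. Between consecutive visits to $H'$, it stays in one face of $H'$.

Fix integers $q\ge2$ and $b$ with $q^b>2n$. A face is *open* if it is incident with $B$, and the *height* of a face is its dual distance to the open faces. An edge meeting $B$ has *depth* 0. The depth of any other edge is one more than the smaller height of its faces.

Let $H_i(B)$ be the graph on $V(H)-B$ formed by the edges of depth at least $q^i$, and call its components *$i$-classes*. Then $H_0(B)=H-B$, and $H_b(B)$ has no edges. Each $H_i(B)$ shrinks as $B$ grows.

**Lemma 3.** *For every linked $B$, there is a spanning tree $T$ of $H$ such that the following hold for all $i\ge0$.*

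*(a) For each $e\in T$, some set $S$ of at most $2q$ vertices has this property. If $B'\supseteq B\cup S$ is linked and an edge of $H_i(B')$ joins the two components of $T-e$, then $e\in H_{i+1}(B)$, and that edge has both ends in the $(i+1)$-class of $B$ containing $e$.*

*(b) Any two $(i+1)$-classes of $B$ can be **separated** by a set $S$ of at most $2q$ vertices: no $i$-class of a linked $B'\supseteq B\cup S$ meets both.*

*Proof.* Take a spanning tree of the dual graph in (L1). Extend it to a spanning tree $T^*$ of the whole dual by joining each face of height $p>0$ to a face of height $p-1$. The edges of $H$ whose duals are not in $T^*$ form a spanning tree $T$.

The cut defined by $T-e$ is dual to the cycle that $e$ closes in $T^*$. It consists of $e$, edges of depth 0, and edges of the two *descents*, which are the paths in $T^*$ from the faces of $e$ to the open faces. A descent from height $p$ crosses edges $e_p,\dots,e_1$ of depths $p,\dots,1$, and $p$ is at most the depth of $e$.

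Put into $S$ one end of $e$ and, for each descent, one end of every $e_r$ such that $r<q^{i+1}$ and $q^i$ divides $r$. With respect to $B'$, these edges have depth 0, and every $e_s$ with $s<q^{i+1}$ has depth less than $q^i$. Hence an edge of the cut that survives in $H_i(B')$ is some $e_s$ with $s\ge q^{i+1}$. The faces of heights $s,\dots,p$ on its descent have all their boundary edges in $H_{i+1}(B)$. These boundaries form a connected graph containing $e_s$ and $e$. This proves (a).

Every edge of $T$ has maximum depth in its cut, so every $(i+1)$-class is connected in $T\cap H_{i+1}(B)$. Two different classes therefore lie on opposite sides of some edge of $T$ outside $H_{i+1}(B)$. Applying (a) to that edge proves (b). □

Now consider a game. In each round we name a set $S$, and an opponent replaces $B$ by a linked superset of $B\cup S$.

**Lemma 4.** *Let $X$ be linked, with $\Delta=|X|/q^2\ge3$. Starting from $B=X$ and naming $O(q^5)$ vertices per round, we can ensure within $b4^b$ rounds that every component of $H-B$ has at most $\Delta$ neighbors in $X$.*

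*Proof.* Call a 0-class *large* if it has more than $\Delta$ neighbors in $X$. There are at most $3q^2$ large classes, and each has at least two vertices. Write $H_i$ for the current $H_i(B)$. For each large class $Z_0$ we keep a *record*
$$(Z_0,a_0),\dots,(Z_j,a_j),\qquad j<b,\quad b\ge a_0\ge\dots\ge a_j\ge1,$$
with two properties.

1. $Z_i$ is an $i$-class of the current or an earlier $B$, and $2\le|Z_i|\le q^{a_i}$.
2. For $i<j$, every connected subgraph of $H_i$ inside $Z_i-Z_{i+1}$ has at most $q^{a_i-1}$ vertices.

Both properties persist as $B$ grows. The initial record is $(Z_0,b)$. A *phase* consists of rounds $i=b-1,\dots,0$, and a record takes part in the rounds with $i\le j$.

In round $i$, take the tree $T$ for the current $B$. Select at most $3q$ edges of $T$ whose removal leaves at most $q^{a_i-1}$ vertices of $Z_i$ in each subtree. To do so, root $T$ and repeatedly cut the edges at a lowest vertex whose remaining subtree exceeds this bound. A *hub* is a current $(i+1)$-class inside $Z_i$ that contains a selected edge belonging to $H_{i+1}$. We name

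- the set from Lemma 3(a) for each selected edge;
- a set separating each pair of hubs;
- if $i<j$, a set separating $Z_{i+1}$ from each hub not contained in it.

For the last item, apply Lemma 3(b) to the earlier $B$ of which $Z_{i+1}$ was a class. The hub lies in another class of that $B$. In total we name $O(q^3)$ vertices per record.

Let $Z\subseteq Z_i$ be an $i$-class just after this round, and call it *small* if $|Z|\le q^{a_i-1}$. It meets at most one hub. By Lemma 3(a), every edge of $H_i$ in $Z$ that joins two different subtrees lies in a hub. Thus $Z$ is small if it meets no hub. If $i<j$ and $Z$ meets a hub outside $Z_{i+1}$, then $Z$ misses $Z_{i+1}$ and is small by property 2.

Consequently, if $Z$ is not small, it meets exactly one hub $Y$, which we call its *successor*. We have $Y\subseteq Z_{i+1}$ when $i<j$. Moreover, every connected subgraph of $H_i$ inside $Z-Y$ has at most $q^{a_i-1}$ vertices.

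At the end of the phase, start from any large class $Z'_0\subseteq Z_0$ and follow successors $Z'_1,Z'_2,\dots$. This is well defined because a hub of round $i$ is an $(i+1)$-class just after round $i+1$. If we reach a small $Z'_l$ with $l\le j$, we stop and use the exponents $a_0,\dots,a_{l-1},a_l-1$. Otherwise we stop at $Z'_{j+1}\subseteq Z_j$ and use $a_0,\dots,a_j,a_j$. In the latter case $j+1<b$, since a hub contains an edge. Every $Z'_i$ has at least two vertices, so all exponents are positive and we have a valid record.

If exponent sequences are padded with $\infty$, the new sequence is lexicographically smaller than the old one. There are at most $\binom{2b}{b}\le4^b$ sequences, so no large class survives $4^b$ phases. □

We next use Miller's theorem [12]. Consider a 2-connected plane graph with $N$ vertices and faces of size at most $d$, whose faces have nonnegative weights of total 1, none above $2/3$. Then some cycle of length $O(\sqrt{dN})$ has weight at most $2/3$ on each side.

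**Lemma 5.** *Let $X$ be linked in $H$, and let every component of $H-X$ have at most $\Delta$ neighbors in $X$, where $\Delta\ge1$. Then some linked $X'\subseteq X$ of size $O(\sqrt{\Delta|X|})$ leaves at most $2|X|/3$ vertices of $X$ in each component of $H-X'$.*

*Proof.* Assume $|X|\ge2$. The duals of the edges meeting $X$ form a connected plane graph $P$ with at most $3|X|$ edges. Its faces correspond to the vertices of $X$ and the components of $H-X$, so their boundary walks have length at most $3\Delta$.

Subdivide each edge of $P$ twice. Inside each face, draw a cycle parallel to the boundary walk and join each of its vertices to the corresponding corner. The result is 2-connected, with $O(|X|)$ vertices and faces of size $O(\Delta)$. Give weight $1/|X|$ to the central face corresponding to each vertex of $X$, and apply Miller's theorem.

Collapsing the added cycles turns the separating cycle into a closed walk in $P$. Let $E'$ be the edges of $H$ whose duals this walk uses, wholly or in part. A path in $H-E'$ stays on one side of the separating cycle. Let $X'$ consist of the ends of $E'$ that lie in $X$. It meets every edge of $E'$, and it is linked because the walk is connected. □

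**Algorithm** 1.
**Input:** A connected plane graph $G$ of maximum degree at most 3.
**Output:** All parts.
**Method:**

1. Begin with one active block $V$ and the chosen set $X=V$.
2. **While** some active block has $|X|\ge3q^2$, perform steps 3–5 in all such blocks at once. Let $H$ be the graph induced by the block.
3. Play the strategy of Lemma 4. In each round, query the named vertices not yet set aside. Add the answer to $B$, and set it aside as an inactive block whose chosen set is the query.
4. In each component of the remainder, apply Lemma 5 to the vertices of $X$ there and give $X'$ rank 1. Delete $X'$ and repeat in the components meeting $X$, with ranks $2,3,\dots$. Vertices outside $X$ have rank $\infty$.
5. Find the minimum rank of each part. For each $r$, the components induced by the parts of minimum rank $r$ become active blocks. Their vertices of rank $r$ are their chosen sets.
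6. Finish all blocks by Lemma 1(c).

**End of Algorithm.**

**Theorem 6.** *Every planar graph with $n$ vertices satisfies $D(G)=O(\log n/\log\log n)$.*

*Proof.* Every such graph is a minor of a connected planar graph with maximum degree at most 3 and $O(n)$ vertices. It therefore suffices to analyze Algorithm 1 for large $n$. Take $b=\lceil\frac14\log\log n\rceil$ and $q=\lceil(3n)^{1/b}\rceil$.

We show that the chosen set of every active block is linked in that block. Assuming this at the start of a pass, every part meets $X$, so (L2) makes step 3 a legal play of the game. Lemma 4 and (L3) then justify every application of Lemma 5 in step 4, with $\Delta=|X|/q^2$. There are $O(\log n)$ ranks.

A new block of minimum rank $r$ is connected and avoids smaller ranks. It therefore lies in one of the graphs treated at depth $r$ of step 4. Its chosen set is linked by (L3) and has size $O(\sqrt{\Delta|X|})=O(|X|/q)$.

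Thus there are $O(b)$ passes, each using $b4^b+O(\log\log n)$ queries. In step 6, all chosen sets have size $O(q^5)$. Since $4^b=O(\sqrt{\log n})$, the total is
$$O(b^24^b+b\log\log n+\log q)=O(\log n/\log\log n).\qquad\square$$

## 3 Randomized Algorithm

If each part is adjacent to few others, randomly coloring the parts breaks $G$ into blocks containing few parts. Even in a grid, however, one part can be adjacent to very many. We therefore color twice. The first coloring exposes enough structure to sort the parts into levels within which degrees are small. The second coloring breaks up each level.

A graph $J$ is *$a$-embedded* if it is the union of a graph $J_0$, drawn in a surface of Euler genus at most $a$, and at most $a$ disjoint *vortices*. Each vortex has its own closed disc, and these discs are disjoint. The disc meets $J_0$ only on its boundary, exactly in the vertices shared by $J_0$ and the vortex. Each such vertex $x$ has a *bag* $B_x\ni x$ of at most $a$ vertices of the vortex. Every vertex and edge of the vortex lies in a bag, and the bags containing a given vertex are consecutive around the disc. Let $\Omega$ be the set of all the boundary vertices.

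We use three known facts.

- **(F1)** Every graph $G$ has a tree decomposition in which each torso becomes $a$-embedded after deleting at most $a$ *apex* vertices, where $a=h^{O(1)}$. This is the polynomial structure theorem of Gorsky, Seweryn and Wiederrecht [8, Theorem 1.1]. The *torso* of a node is the graph induced by its vertex set, with its intersection with each neighboring node made into a clique.
- **(F2)** Every minor of an $a$-embedded graph is $\chi$-colorable, where $\chi=O(a^2)$. Indeed, its complete minors have order $O(a^{3/2})$ [10, Theorem 3.1], and graphs without a $K_r$ minor have average degree $O(r\sqrt{\log r})$ [11].
- **(F3)** By Euler's formula, a simple bipartite graph with $v$ vertices and Euler genus at most $a$ has at most $2(v+a)$ edges.

Connected sets in $J$ have two *types*: those that meet a vortex and those that do not. In the next lemma, it is essential that the number six does not depend on $a$.

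**Lemma 7.** *Let $J$ be $a$-embedded, fix a type, and let $\mathcal K$ consist of $m$ disjoint connected sets of that type. Put $\beta=113\chi a$. From $J$ and $\mathcal K$ we can construct a list of vertex sets, called regions, such that:*

*(a) A set that avoids all members of $\mathcal K$ and is adjacent to $j$ of them meets at least $j/\beta$ regions.*

*(b) Let $\mathcal C$ consist of disjoint connected sets of the fixed type that avoid the members of $\mathcal K$. If each meets at least six regions, then $|\mathcal C|\le m/2+\beta$.*

*Proof.* For the type that avoids the vortices, the regions are the neighborhoods of the members of $\mathcal K$. Part (a) is immediate. Contracting all the sets in $J_0$ and applying (F3) gives $6|\mathcal C|\le2(|\mathcal C|+m+a)$, which proves (b).

Now consider the other type. Form $J^+$ from $J_0$ by joining consecutive vertices of $\Omega$ along each disc. For a connected set $K$ of $J$, let
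$$\widehat K=(K\cap V(J_0))\cup\{x\in\Omega: B_x\cap K\ne\emptyset\}.$$
This set is connected in $J^+$. For disjoint $K$ and $K'$, the sets $\widehat K$ and $\widehat{K'}$ intersect only if $K$ and $K'$ meet a common bag. Making every bag a clique keeps $J$ $a$-embedded. By (F2), any family of disjoint connected sets therefore splits into $\chi$ subfamilies, in each of which the sets $\widehat K$ are disjoint.

Say that a set $I\subseteq\Omega$ *sees* $K$ if it meets $\widehat K$. Put $\theta=112\chi$. Walk around each disc and cut its vertices into *arcs*, ending an arc as soon as it sees at least $\theta$ members of $\mathcal K$. Every arc sees at most $\theta+a\le\beta$ members, and all but at most $a$ arcs see at least $\theta$. For each arc $I$, add to $J^+$ a vertex $z_I$ inside the disc, adjacent to all of $I$.

Let $\alpha$ be the number of arcs. For each of the $\chi$ subfamilies of $\mathcal K$, contract its sets $\widehat K$ and apply (F3) to their edges to the vertices $z_I$. Summing gives
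$$\theta(\alpha-a)\le2m+2\chi(\alpha+a),\qquad\text{so}\qquad \alpha\le4m/\theta+3a.$$

Each $K\in\mathcal K$ is connected and meets a vortex, so every component that it induces in $J_0$ meets $\Omega$. Split $K\cap V(J_0)$ into *pieces*, each connected in $J_0$ and containing exactly one vertex of $\Omega$, its *foot*. The region of an arc $I$ consists of the bags $B_x$ with $x\in I$, together with the $J_0$-neighbors of the pieces whose feet lie in $I$.

A set adjacent to $K$, through either $J_0$ or a vortex, meets the region of an arc that sees $K$. This proves (a).

For (b), first keep at least $|\mathcal C|/\chi$ members $C$ whose sets $\widehat C$ are disjoint. For each of them, select three arcs whose regions it meets. If $\widehat C$ misses a selected arc $I$, then $C$ is adjacent in $J_0$ to a piece with its foot in $I$. Let $C$ *use* one such piece.

A piece can meet a set $\widehat{C'}$ only at its foot, so it meets at most one of the retained sets $\widehat{C'}$. Draw an arrow from $C$ to $C'$ when this happens for a piece used by $C$. Outdegrees are at most 3, so the underlying graph is 7-colorable. Hence there is a subfamily $\mathcal C'$ of size at least $|\mathcal C|/(7\chi)$ containing no arrow.

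Contract $\widehat C$ for each $C\in\mathcal C'$. Contract each $z_I$ together with the pieces used by $\mathcal C'$ that have their feet in $I$. All these connected sets are disjoint, and each $\widehat C$ is adjacent to three of the second kind. By (F3), $3|\mathcal C'|\le2(|\mathcal C'|+\alpha+a)$. Therefore
$$|\mathcal C|\le14\chi(\alpha+a)\le m/2+56\chi a.\qquad\square$$

Fix $X\subseteq V$ with $|X|\le2^\rho$ and $\mathrm{td}(G-X)\le\rho$. Let $\lambda$ be the maximum of $\beta$, $\rho$ and a sufficiently large integer constant. One query and Theorem 2 dispose of the parts that miss $X$. We now consider only the other parts, of which there are at most $2^\lambda$.

**Procedure** $\mathrm{Color}(M)$.
**Input:** An integer $M\ge2$.
**Output:** A color and some chosen vertices for each part.
**Method:**

1. For each $x\in X$, independently draw an exponential variable $E_x$ of mean 1 and a uniform $c_x\in\{1,\dots,M\}$.
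2. Give $x$ the key $(\lfloor ME_x\rfloor,c_x)$, ordered lexicographically. Other vertices have key $-\infty$.
3. Find the maximum key of each part by Lemma 1(b). Its second coordinate is the color of the part, and the vertices attaining it are chosen.

**End of Procedure.**

**Lemma 8.** *The colors of the parts are independent, and each value has probability between $1/(2M)$ and $2/M$. A given part has more than $\lambda$ chosen vertices with probability at most $M^{-\lambda}$. The expected number of queries is $O(\log(M\lambda))$.*

*Proof.* Different parts use different variables. If $j+1$ vertices of a part tie for the largest first coordinate, then its $j$ largest variables $E_x$ all exceed the next one by less than $1/M$. By memorylessness, this has probability $(1-e^{-1/M})^j\le M^{-j}$. Given that there is no tie, the color is uniform. This proves the probability bounds.

The procedure never uses more than $\lambda+1$ queries. Except with probability $(2/e)^\lambda$, every $E_x$ is less than $\lambda$, and then there are at most $M^2\lambda+1$ keys. □

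To apply Lemma 7, we divide the parts into *groups*. Take the decomposition in (F1), and assign each $x\in X$ to a node containing it. Give rank 1 to a node whose removal leaves at most half of the assigned vertices in each subtree. Continue with ranks $2,3,\dots$ in the subtrees that have assigned vertices. Ranks are at most $\lambda+1$, and any two nodes of equal rank are separated by a node of smaller rank.

The nodes meeting a part $C$ form a subtree containing a ranked node. This subtree has a unique node $t(C)$ of least rank. Label each vertex by the least rank of a node containing it, or by $\infty$ if there is none. Lemma 1(b) finds the rank of $t(C)$ in $O(\log\lambda)$ queries. This identifies $t(C)$, since it is the only node of that rank reachable from the nodes containing any given vertex of $C$ without passing a smaller rank.

Two further queries divide the parts with $t(C)=t$ into three groups: those containing an apex of $t$, the remaining ones meeting a vortex of $t$, and the rest. An apex group has at most $a$ parts.

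Let $J$ be the torso of $t$ without its apex vertices. A connected set of $G$ that meets a torso has a connected intersection with it, because an excursion leaves and returns through a clique. Hence the parts of a non-apex group intersect $J$ in disjoint connected sets of one type. Applying the same observation to the union of two parts shows that parts adjacent in $G$ remain adjacent in $J$. Within such a group, we identify each part with its intersection with $J$.

**Procedure** $\mathrm{Level}$.
**Input:** The groups, all treated at once.
**Output:** A side and a level for each part. Both are 0 in an apex group.
**Method** for each non-apex group:

1. Run $\mathrm{Color}(2\lambda^4)$. Write the colors as triples $(s,i,c)$ with $s\in\{0,1\}$, $1\le i\le\lambda$ and $1\le c\le\lambda^3$. The first coordinate is the *side*. A *cluster* is a component of the subgraph of $J$ induced by the group's parts of one color.
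2. For each side $s$, define filters $\tau_0,\dots,\tau_{\lambda+1}$. Every set passes $\tau_0$, and no set passes $\tau_{\lambda+1}$.
3. **For** $i\leftarrow1$ **to** $\lambda$, let $\mathcal K_i$ be the clusters of colors $(1-s,i,\cdot)$ that pass $\tau_{i-1}$. Put each region of $\mathcal K_i$ into one of six bins, uniformly and independently. A set passes $\tau_i$ if it meets a region in every bin.
4. For each part on side $s$, use binary search to find a *level* $\ell$ such that the part passes $\tau_\ell$ and fails $\tau_{\ell+1}$.

**End of Procedure.**

The clusters are known after step 1, so steps 2 and 3 need no queries. The binary search maintains a passed filter and a later failed filter, and it needs no monotonicity in $i$. Evaluating a filter takes six tests. By Lemmas 1 and 8, the procedure uses expected $O(\log\lambda)$ queries.

**Lemma 9.** *With probability at least $1-1/\lambda$, every part is adjacent to at most $\lambda^6$ parts with the same group, side and level.*

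*Proof.* This is clear for apex groups. Fix another group and a side $s$. We have $|\mathcal K_1|\le2^\lambda$, and Lemma 7(b) gives $|\mathcal K_{i+1}|\le|\mathcal K_i|/2+\beta$. One more application shows that at most $1+2\beta\le\lambda^6$ parts on side $s$ pass $\tau_\lambda$. This settles level $\lambda$.

Now fix a part $C$ and $1\le i\le\lambda$. Expose which parts have each color $(1-s,i',c)$ with $i'<i$, and expose the bins of $\tau_1,\dots,\tau_{i-1}$. This determines $\tau_{i-1}$. Let $A$ be the set of neighbors of $C$ in the group that pass $\tau_{i-1}$ and whose colors remain unexposed. If $C$ violates the claim on side $s$ at level $i-1$, then $|A|>\lambda^6$ and $C$ fails $\tau_i$.

Suppose that $|A|>\lambda^6$. The colors in $A$ remain independent, and each color $(1-s,i,c)$ has conditional probability at least $1/(4\lambda^4)$. Thus all $\lambda^3$ such colors occur in $A$, except with probability at most $\lambda^3e^{-\lambda^2/4}$.

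A superset of a set passing a filter also passes it. So if all these colors occur and $C$ is on side $s$, then $C$ avoids the members of $\mathcal K_i$ and is adjacent to at least $\lambda^3$ of them. By Lemma 7(a), it meets at least $\lambda^2$ regions. It then fails $\tau_i$ with probability at most $6(5/6)^{\lambda^2}$. A union bound over the at most $2\lambda2^\lambda$ choices of $s$, $i$ and $C$ completes the proof. □

**Algorithm** 2.
**Input:** A graph $G$.
**Output:** All parts.
**Method:**

1. Query $X$, and find the parts outside $Q(X)$ by Theorem 2.
2. Divide the other parts into groups and run $\mathrm{Level}$.
3. Run $\mathrm{Color}(\lambda^7)$ with fresh randomness.
4. Take as blocks the components of the subgraphs of $G$ induced by parts with the same group, side, level and new color.
5. Finish by Lemma 1(c), using the chosen vertices from step 3.

**End of Algorithm.**

**Theorem 10.** *Every graph satisfies $R(G)=O(\log h+\log\rho)$. In particular, $R(G)=O(\log h+\log\log n)$.*

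*Proof.* Every part contains a chosen vertex, so Algorithm 2 is always correct. Steps 1–4 use expected $O(\log\lambda)$ queries, and step 5 never uses more than $\lambda$.

Suppose that the conclusion of Lemma 9 holds. Join two parts when they are adjacent and have the same group, side and level. The resulting graph has at most $2^\lambda$ vertices and maximum degree at most $\lambda^6$. There are at most $4^\lambda$ rooted ordered trees with $\lambda$ edges, so this graph has at most $2^\lambda(4\lambda^6)^\lambda$ connected sets of size $\lambda+1$. Each becomes monochromatic in step 3 with probability at most $(2/\lambda^7)^\lambda$. Hence some block has more than $\lambda$ parts with probability at most $(16/\lambda)^\lambda$.

Combining this with Lemmas 8 and 9, with probability $1-O(1/\lambda)$ every block has at most $\lambda^2$ chosen vertices. The expected cost of step 5 is therefore $O(\log\lambda)$. Finally, $\log\lambda=O(\log h+\log\rho)$. □

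## 4 Lower Bounds

An *$s$-hierarchy* is a complete binary tree with $s$ levels whose nodes are nonempty connected vertex sets, each inner node being partitioned by its two children. Let $\sigma(G)$ be the largest $s$ for which $G$ has one. A node $w$ defines an input $\Pi_w$. Its parts are $w$, the siblings of $w$ and of its ancestors, and the single vertices outside the root. There are fewer than $2^s$ such inputs.

**Lemma 11.** *A deterministic algorithm needs at least $\lceil\log s\rceil$ queries to distinguish the inputs defined by an $s$-hierarchy.*

*Proof.* The adversary keeps a node $w$ and an integer $m$ such that $\Pi_u$ agrees with all answers for every $u$ in the first $m$ levels of the subtree at $w$. Initially $m=s$. Given a query $S$, consider level $\lceil m/2\rceil$ of that subtree. If every node there meets $S$, keep $w$ and report all of $w$ as reached. Otherwise move to a node there that misses $S$, and answer according to its input. In both cases the invariant holds with $\lceil m/2\rceil$ in place of $m$. While $m\ge2$, at least two inputs remain. □

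The first assertion below adapts an argument of Czerwiński, Nadara and Pilipczuk [6, Theorem 4.1]. We write $\mathrm{tw}$ for treewidth.

**Lemma 12.** *Every graph satisfies $\mathrm{td}\le\sigma(\mathrm{tw}+1)$, and every forest satisfies $\mathrm{td}\le\sigma$. A connected graph of maximum degree $\Delta$ satisfies $\sigma\ge\log n/\log(2\Delta)$.*

*Proof.* We may assume that $G$ is connected. A hierarchy can absorb an adjacent vertex by adding it to a neighboring leaf and to the ancestors of that leaf. Two disjoint $\sigma$-hierarchies could thus be grown to partition $V$, giving a $(\sigma+1)$-hierarchy. Hence the roots of all $\sigma$-hierarchies intersect pairwise. By the Helly property of subtrees, one node of an optimal tree decomposition meets them all. In a tree, one vertex does. Deleting these vertices lowers $\sigma$, and induction gives the first two assertions.

For the third, a spanning tree with $n\ge2$ vertices has an edge leaving at least $n/(2\Delta)$ vertices on each side. Split there and recurse. □

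For planar graphs we need a stronger adversary. It keeps many parts able to meet in a large grid. When a query damages that grid, it uses the grid as wiring to reach a spare one.

In a *rooted* graph, we allow only inputs in which every part contains a root, and we define $D$ accordingly. Our rooted graphs are connected. A *rooted model* is a minor model in which the branch set of each root contains a root. Unused vertices can be absorbed into branch sets, so $D$ is monotone under rooted models.

Say that a query *leaves* $H$ if some family of allowed inputs gives one common answer to it and requires at least $D(H)$ queries to distinguish. If $D(H)\ge1$ and every query to $G$ leaves $H$, then $D(G)\ge1+D(H)$.

A *module* is a graph with an ordered list of distinct vertices, its *ports*, such that every component contains a port. It is *planar* if it can be drawn in a disc with the ports on the boundary in order. Write $P+P'$ for the disjoint union with the port lists concatenated, $P^k$ for the sum of $k$ copies, and $\overline P$ for $P$ with its ports reversed.

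If $P$ has $w$ ports and $A$ is a connected module with $kw$ ports, then $P^k\oplus A$ is obtained by joining corresponding ports by edges. Its roots are the first ports of the copies of $P$. The symbol $\boxplus$ denotes the square grid of the required width, with its top row as ports.

**Lemma 13.** *If a query $S$ to $P^{4k}\oplus\boxplus$ meets every copy of $P$ or misses the grid, then it leaves $P^k\oplus\boxplus$.*

*Proof.* Each copy of $P$, together with its segment of the top row, is connected. Any $k$ copies give a rooted model of $P^k\oplus\boxplus$: contract their top-row vertices into their ports, and contract the lower rows to a grid on the corresponding columns.

Arrange the copies in $2k$ consecutive pairs. Suppose that $S$ meets the first copy in at least $k$ pairs. Use the second copies of $k$ such pairs for the model. Add each corresponding first copy and its segment to the branch set of the next root, and absorb all unused vertices. Every input arising from this model has all its parts meeting $S$, so all give the same answer.

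Otherwise $S$ misses $k$ copies, and by hypothesis it also misses the grid. Use these copies for the model. Make every other copy, with its segment, a fixed part. Only fixed parts meet $S$, so again the answer is constant. □

**Lemma 14.** *Let $P$ have $w$ ports, and let $B$ be a connected module with $kw$ ports. For any copy of $B$ in $(P+\overline B)^{2k}\oplus\boxplus$, there is a rooted model of $P^k\oplus B$ that covers all vertices and represents $B$ by the single vertices of that copy.*

*Proof.* At least $k$ copies of $P$ lie on one side of the given copy of $B$. Join the ports of $k$ of them to the ports of $B$ by nested paths through the grid. Nesting reverses order, so corresponding ports are joined. Add each path to the branch set of its port in $P^k$. The graph outside the given copy of $B$ is connected, so the branch sets of $P^k$ can absorb all unused vertices. □

**Lemma 15.** *Let $s_j=16^{2^j}/2$. For all $j\ge0$, $k\ge2$ and $w\ge1$, there is a connected planar module $A_j(k,w)$ with $s_jkw$ ports such that every module $P$ with $w$ ports satisfies*
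$$D\big(P^{s_jk}\oplus A_j(k,w)\big)\ge2^j+D(P^k\oplus\boxplus).$$
*If $s_jk\le K$, then $A_j(k,w)$ has at most $(2K^2)^{j+2}w^2$ vertices.*

*Proof.* Suppose that $B$ has $m$ ports and $A$ has $r(w+m)$ ports. In each consecutive group of $w+m$ ports of $A$, keep the first $w$ as ports and attach a copy of $\overline B$ to the others. Call the result $A[B]$. It is connected and planar when $A$ and $B$ are, and
$$P^r\oplus A[B]=(P+\overline B)^r\oplus A.$$

For $j=0$, let $B$ be the grid of width $4kw$, and let $A_0(k,w)=\boxplus[B]$ with $r=8k$. Consider a query $S$. If it meets every copy of $B$, then by Lemma 13 it leaves $(P+\overline B)^{2k}\oplus\boxplus$, which contains a rooted model of $P^k\oplus\boxplus$. If it misses a copy of $B$, then Lemma 14 gives a model of $P^{4k}\oplus\boxplus$ in which the induced query misses the grid. Lemma 13 applies to that query. In both cases $S$ leaves $P^k\oplus\boxplus$, which needs at least one query because $k\ge2$.

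For the induction step, note that $s_{j+1}=2s_j^2$. Put
$$B=A_j(k,w),\qquad A=A_j(2s_jk,\;w+s_jkw),\qquad A_{j+1}(k,w)=A[B].$$
Apply the induction hypothesis to $P+\overline B$, then Lemma 14, and then the induction hypothesis to $P$:
$$
\begin{aligned}
D\big(P^{s_{j+1}k}\oplus A[B]\big)&\ge2^j+D\big((P+\overline B)^{2s_jk}\oplus\boxplus\big)\\
&\ge2^j+D(P^{s_jk}\oplus B)\\
&\ge2^{j+1}+D(P^k\oplus\boxplus).
\end{aligned}
$$

It remains to count vertices. The module $A_0(k,w)$ consists of one grid of width at most $K^2w$ and at most $K$ grids of width at most $Kw$. In the induction step, $A$ has second parameter at most $Kw$, and there are at most $K$ copies of $B$. The bound therefore grows by a factor of at most $K^2+K\le2K^2$. □

Every planar graph with $m$ vertices is a minor of a square grid of width $O(m)$ [13]. By the polynomial grid-minor theorem [4], a graph that excludes it as a minor has treewidth $m^{O(1)}$.

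**Theorem 16.** *For every $t\ge2$, some connected planar graph $\Gamma_t$ with $2^{O(t\log t)}$ vertices has $D(\Gamma_t)>t$. The square grid with $n$ vertices has $D=\Theta(\log n/\log\log n)$. Every graph has $D=\Omega(\log\mathrm{td}/\log\log\mathrm{td})$, and every forest has $D=\lceil\log\mathrm{td}\rceil$.*

*Proof.* In Lemma 15, let $P$ be a single vertex, $k=2$, $j=\lceil\log t\rceil$ and $K=16^{2^j}$. Forgetting the roots can only increase $D$, and this gives $\Gamma_t$. The assertion about grids follows from minor monotonicity and Theorem 6.

If $D(G)\le t$, then $G$ has no $\Gamma_t$ minor, so $\mathrm{tw}(G)\le2^{O(t\log t)}$. Lemma 11 gives $\sigma(G)\le2^t$, and Lemma 12 then gives $\mathrm{td}(G)\le2^{O(t\log t)}$. For forests, combine Lemmas 11 and 12 with Theorem 2. □

For randomized algorithms we use Yao's principle [16], in a form that turns many deterministic obstacles into a randomized one.

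**Lemma 17.** *Let $\mathcal F_1,\dots,\mathcal F_N$ be families of inputs on disjoint vertex sets of $G$. Suppose that each has at most $N$ members and needs more than $t$ deterministic queries. Then every randomized algorithm using at most $t$ queries is correct with probability less than $1/2$ on some input.*

*Proof.* Let $\nu_t(\mathcal F)$ be the largest number of answer sequences that a deterministic $t$-query algorithm can produce on $\mathcal F$. Then $\nu_0=1$ and
$$\nu_t(\mathcal F)=\max_S\sum_{\mathcal F'}\nu_{t-1}(\mathcal F'),$$
where $\mathcal F'$ ranges over the nonempty classes of inputs with a common answer to $S$.

For a product of families on disjoint vertex sets, the answer classes are products, and $S$ can be chosen separately in each factor. By induction, $\nu_t$ is multiplicative. Since $\nu_t(\mathcal F_i)\le|\mathcal F_i|-1$, a deterministic algorithm is correct on at most a fraction $(1-1/N)^N<1/2$ of the product family. Averaging over the random choices proves the lemma. □

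**Theorem 18.** *Every graph satisfies*
$$R(G)=\Omega\left(\log h+\log\sigma+\frac{\log\rho}{\log\log\rho}\right).$$
*The same bound holds for the worst-case number of queries of algorithms that may err with probability $1/3$.*

*Proof.* By Markov's inequality, it suffices to consider an algorithm that uses at most $t$ queries, where $t\ge2$, and is correct with probability at least $2/3$.

The algorithm can be simulated on $K_h$. There it has at most $2^{ht}$ answer sequences, while there are at least $\lfloor h/2\rfloor!$ inputs. Thus $\frac23\lfloor h/2\rfloor!\le2^{ht}$, and $h\le2^{O(t)}$.

Let $s=2^t+1$. A $2s$-hierarchy contains $2^s$ disjoint $s$-hierarchies. Lemmas 11 and 17 therefore give $\sigma<2s$.

Let $m$ be the number of vertices of $\Gamma_t$. This graph has at most $N=2^{3m}$ inputs. By Lemma 17, $G$ does not contain $N$ disjoint models of $\Gamma_t$. It thus excludes a planar minor with $Nm$ vertices, so $\mathrm{tw}(G)\le2^{O(m)}$.

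In an optimal tree decomposition, each model of $\Gamma_t$ meets a subtree of nodes, and no $N$ of these subtrees are pairwise disjoint. For subtrees of a tree, the packing and hitting numbers are equal. Hence fewer than $N$ nodes meet all the models. Let $X$ be the union of their vertex sets. Then $|X|\le2^{O(m)}$, and $G-X$ has no $\Gamma_t$ minor. Lemma 12 gives $\mathrm{td}(G-X)\le\sigma m^{O(1)}$. It follows that $\rho\le2^{O(t\log t)}$. □

Theorems 10 and 18, together with the last assertion of Lemma 12, give the tight randomized bounds.

**Theorem 19.** *Every connected graph of bounded degree has $R(G)=\Theta(\log h+\log\log n)$. In any class of graphs that excludes a fixed minor and contains all paths, the maximum of $R(G)$ over $n$-vertex members is $\Theta(\log\log n)$. In particular, this holds for planar graphs.*
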